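# A Short Proof for the Randomness Complexity of Differentially Private Summation

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonne, Su, and Vadhan showed that $d$ counting queries can be answered under pure differential privacy with $\log_2 d+O(1)$ random bits in expectation and error $\tilde O(d^2)/\varepsilon$, as one end of a tradeoff between randomness and error. We give a short, self-contained proof of the whole tradeoff, in a stronger form. For every $d$ and $\varepsilon>0$, one explicit $\varepsilon$-differentially private mechanism uses at most $\log_2 d+10$ random bits in expectation and has $\ell_\infty$ error $O((d+\log(1/\beta))/\varepsilon)$ with probability at least $1-\beta$. As in their theorem, running time is unrestricted. The proof needs no rounding scheme and no entropy estimate: we square the output probabilities of a simple mechanism and renormalize. We also derive their lower bound of $\log_2 d-O(1)$ bits directly from Sperner's lemma. It holds for error below $n/2$ on $n$ rows, when $\varepsilon,\beta\le 1/d$ and $\delta\le 1/(6d^2)$.

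## 1 Introduction

A differentially private (DP) algorithm [DMNS06] hides each person's data behind its own coin tosses. At the scale of a national census, producing those tosses is a serious engineering problem [GL20]. This led Canonne, Su, and Vadhan [CSV25] to ask how few are needed.

Their test case is *summation*. A dataset $x$ has rows $x_1,\dots,x_n\in\{0,1\}^d$, and a mechanism $M$ must estimate $\operatorname{sum}(x)=\sum_r x_r$. It is *$(\alpha,\beta)$-accurate* if its $\ell_\infty$ error exceeds $\alpha$ with probability at most $\beta$. We write $R(M)$ for the expected number of random bits it uses on the worst input. Their main theorem is the following. (Throughout, logarithms inside $O(\cdot)$ are read as being at least 1.)

**Theorem 1.1** ([CSV25, Theorem 1.2 and Corollary 3.2]). *For all $d\in\mathbb N$ and $\ell,\varepsilon>0$, some mechanism $M\colon(\{0,1\}^d)^*\to\mathbb R^d$ is $\varepsilon$-DP under insertion or deletion of a row, satisfies*
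$$R(M)\le\lceil d/\ell\rceil\log_2(\ell+1)+O(1),$$
*and is $(\alpha,\beta)$-accurate for every $\beta\in(0,1]$, with*
$$\alpha=O\left(\frac{d\log(d/\beta)}{\varepsilon}+\frac{\ell d\log d}{\varepsilon}\right).$$

Their proof adds Laplace noise, rounds to a fine grid, and rounds again using a *secluded partition* of $\mathbb R^d$ imported from [WDPRV22; WDPRV23]. It bounds the entropy of the result, with a separate analysis for large noise, and then converts entropy into random bits. Our question is how much of this is necessary.

**Our results.** We prove Theorem 1.1 from first principles, with one mechanism that serves for every $\ell$.

**Theorem 1.2** (Informal; see Theorem 3.1). *For every $d$ and $\varepsilon>0$, there is an $\varepsilon$-DP mechanism for summation with $R(M)\le\log_2 d+10$ that is $(\alpha,\beta)$-accurate for every $\beta\in(0,1]$, with $\alpha=(48d+8\ln(8/\beta))/\varepsilon$.*

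Error of order $d/\varepsilon$ is unavoidable even with unlimited randomness, for $\varepsilon\le1$, small constant $\beta$, and large $n$ [HT10; SU16]. The number of bits is optimal up to an additive constant in the range of the lower bound of [CSV25, Corollary 4.2], whose proof we also shorten.

**Theorem 1.3** (Informal; see Theorem 4.1). *Let $M$ be $(\varepsilon,\delta)$-DP and $(\alpha,\beta)$-accurate on datasets with $n$ rows. If $\alpha<n/2$, $\varepsilon,\beta\le1/d$, and $\delta\le1/(6d^2)$, then $R(M)\ge\log_2 d-3$.*

We treat expected randomness only. The separate results of [CSV25] on the maximum number of bits are not reproved here.

**Connection to geometry.** A secluded partition must have few cells near *every* point. We use $2d$ ordinary cubical grids, shifted along the diagonal, and need only that each point has few nearby cells in *half* of the grids. This follows from a greedy argument in the style of parking problems [KW66]. The estimate behind it is a discrete form of the Hardy–Littlewood maximal inequality.

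**Related work.** Shifting a grid before rounding goes back to Saks and Zhou [SZ99] and Hoza and Klivans [HK18]. Ghentiyala [Ghe26] used a random diagonal shift to obtain a simple polynomial-time private mechanism, losing polylogarithmic factors in the tradeoff. Kalinin and Pagh [KP26] refined this approach in a model with public and private coins.

The closest work is by Ghentiyala, Kamath, Kumar, and Manurangsi [GKKM26], who first achieved error $O(d/\varepsilon)$ with $O(\log d)$ bits. They build a partition that is secluded at many scales, using the Voronoi cells of random points, a net, and Chernoff bounds. They then run the exponential mechanism [MT07], scoring each cell by its distance from the true answer. We take this score from them. Their Lemma 3.5, part of a second construction with error $O(d\log d/\varepsilon)$, is a one-sided, single-shift relative of the count in our Lemma 2.5. The bounds stated in [Ghe26; KP26; GKKM26] do not reach $\log_2 d+O(1)$ bits, so they do not imply Theorem 1.1.

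The normalized square of a distribution is known in statistical physics as an escort distribution [BS93]. For tasks on i.i.d. samples, Hopkins and Moran [HM25] relate randomness complexity to the probability that two runs agree, through a different transformation. We are not aware of an earlier use of squaring to save randomness in a private mechanism.

**Overview of the proofs.** Pick one of the $2d$ grids uniformly, and pick one of its cubes by the exponential mechanism. Call the resulting distribution $p$. It may be expensive to sample, because a grid with many walls near the true answer spreads its mass over exponentially many cubes. However, half of the grids put at least half of their mass on a single cube. So two independent samples from $p$ agree with probability $C=\Omega(1/d)$.

Our mechanism samples from $q=p^2/C$, the law of two such samples conditioned on their agreeing. This costs a factor of 4 in the privacy parameter. It suppresses the bad grids without our having to find or analyze them, because
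$$\sum\sqrt{q}=\frac{\sum p}{\sqrt C}=\frac1{\sqrt C}=O(\sqrt d).$$
Ordinary inverse-transform sampling uses at most $2\log_2\sum\sqrt q+O(1)$ bits in expectation, which gives $\log_2 d+O(1)$.

For the lower bound, we follow [CSV25] in attaching a likely output to each point of $\{0,\dots,n\}^d$ and applying group privacy. They turn these outputs into a rounding scheme on a cube, extend it to $\mathbb R^d$, and invoke a lower bound for such schemes. We apply Sperner's lemma to the finite grid itself. This route is anticipated in [CSV25], which mentions initial proofs through Sperner-type lemmas but does not include them.

**Directions for future work.** Can the bounds of Theorem 1.2 be met in polynomial time? Does squaring also simplify the results of [GKKM26] for other norms? Our argument also leaves open the question from [CSV25] of whether $\Omega(\log d)$ bits are needed when $\varepsilon$ is constant.

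## 2 Preliminaries

### 2.1 Differential Privacy

In *unbounded* DP, two datasets are adjacent if one is obtained from the other by inserting a row. In *bounded* DP, they are adjacent if they have the same size and differ in one row. In both cases, adjacent datasets satisfy $\|\operatorname{sum}(x)-\operatorname{sum}(x')\|_\infty\le1$.

**Definition 2.1** (Differential privacy). A mechanism $M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[M(x)\in A]\le e^\varepsilon\Pr[M(x')\in A]+\delta$ for all adjacent $x,x'$ and all measurable $A$. We write *$\varepsilon$-DP* for $(\varepsilon,0)$-DP.

**Definition 2.2** (Accuracy). A mechanism $M$ is *$(\alpha,\beta)$-accurate* if $\Pr[\|M(x)-\operatorname{sum}(x)\|_\infty>\alpha]\le\beta$ for every $x$ in its domain.

### 2.2 Randomness Complexity

A mechanism reads independent fair bits one at a time and must halt with probability 1. As in [CSV25], only these bits are counted, and all other computation is free.

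**Definition 2.3** (Randomness complexity). $R(M)$ is the supremum, over inputs, of the expected number of bits that $M$ reads.

We sample with the interval algorithm (see [HH97]).

**Lemma 2.4.** *Let $q$ be a distribution on a countable set with $S:=\sum_y\sqrt{q(y)}<\infty$. Then $q$ can be sampled exactly with at most $2\log_2S+6$ random bits in expectation.*

*Proof.* Partition $[0,1)$ into intervals $I_y$ of length $q(y)$. Regard the random bits as the binary digits of a uniform $U\in[0,1)$. Read digits until the dyadic interval they determine lies inside some $I_y$, and output $y$. Let $T$ be the number of digits read.

If $U\in I_y$ and $T>t$, then $U$ is within $2^{-t}$ of an end of $I_y$. Since $\min\{a,b\}\le\sqrt{ab}$,
$$\Pr[T>t]\le\sum_y\min\{q(y),2^{1-t}\}\le S\cdot2^{(1-t)/2}.$$
So the algorithm halts almost surely, and it outputs $y$ with probability $\Pr[U\in I_y]=q(y)$. With $t_0=\lceil2\log_2S\rceil+1$,
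$$\mathbb E[T]=\sum_{t\ge0}\Pr[T>t]\le t_0+\sum_{m\ge0}2^{-m/2}\le2\log_2S+6.\qquad\square$$

### 2.3 Shifted Grids

For $j\in\{0,\dots,2d-1\}$, the *walls* of grid $j$ are the hyperplanes $\{y\in\mathbb R^d:y_i=b\}$, where $i\in[d]$ and $b$ is an integer with $b\equiv j\pmod{2d}$. They cut $\mathbb R^d$ into a family $G_j$ of closed cubes of side $2d$. Writing $\operatorname{dist}$ for $\ell_\infty$ distance, define
$$Z_j(u)=\sum_{Q\in G_j}e^{-6\operatorname{dist}(u,Q)}\qquad(u\in\mathbb R^d).$$
The sum is finite, since the number of cubes within distance $s$ of $u$ grows polynomially in $s$. Also $Z_j(u)\ge1$, since some cube contains $u$.

**Lemma 2.5.** *For every $u\in\mathbb R^d$, at least $d$ values of $j$ satisfy $Z_j(u)\le2$.*

*Proof.* For $i=1,\dots,d$ in turn, let $a_i$ be an integer nearest to $u_i$ among those not congruent modulo $2d$ to any of $a_1,\dots,a_{i-1}$. This leaves $d$ residues unused. Let $j$ be one of them, and let $s\ge0$.

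Consider a wall $\{y_i=b\}$ of grid $j$ with $|b-u_i|\le s$. The integer $b$ was available when $a_i$ was chosen, so $|a_i-u_i|\le s$. Hence $a_i-b$ is a nonzero integer in $[-2s,2s]$. This integer determines the wall: its residue $a_i-j$ determines $i$, and its value then determines $b$. So at most $4s$ walls of grid $j$ lie within distance $s$ of $u$.

If $w_i$ of these walls are perpendicular to axis $i$, then the number of cubes of $G_j$ within distance $s$ of $u$ is
$$\prod_i(1+w_i)\le2^{\sum_iw_i}\le2^{4s}\le e^{3s}.$$
Thus the $m$-th nearest cube $Q$ satisfies $m\le e^{3\operatorname{dist}(u,Q)}$, and $Z_j(u)\le\sum_{m\ge1}m^{-2}\le2$. $\square$

## 3 Upper bound for summation

**Theorem 3.1.** *For every $d\in\mathbb N$ and $\varepsilon>0$, there is a mechanism $M\colon(\{0,1\}^d)^*\to\mathbb R^d$ that is $\varepsilon$-DP in both the unbounded and the bounded sense, satisfies*
$$R(M)\le\log_2d+10,$$
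*and is $(\alpha,\beta)$-accurate for every $\beta\in(0,1]$, with*
$$\alpha=\frac{48d+8\ln(8/\beta)}{\varepsilon}.$$

This $\alpha$ is $O(d\log(d/\beta)/\varepsilon)$. Also, Bernoulli's inequality gives $(1+\ell)^{\lceil d/\ell\rceil}\ge1+d$, so $\log_2d\le\lceil d/\ell\rceil\log_2(\ell+1)$. We therefore obtain:

**Corollary 3.2.** *The mechanism of Theorem 3.1 satisfies Theorem 1.1 for all $\ell>0$ simultaneously.*

*Proof of Theorem 3.1.* For $u\in\mathbb R^d$, define two probability distributions on the cubes of all $2d$ grids:
$$p_u(Q)=\frac1{2d}\cdot\frac{e^{-6\operatorname{dist}(u,Q)}}{Z_j(u)}\quad\text{for }Q\in G_j,\qquad\qquad q_u(Q)=\frac{p_u(Q)^2}{C(u)},$$
where $C(u)=\sum_Qp_u(Q)^2$.

> **Mechanism $M(x)$:**
> 1. Set $u=(\varepsilon/48)\cdot\operatorname{sum}(x)$, and draw a cube $Q$ from $q_u$ using Lemma 2.4.
> 2. Output $48/\varepsilon$ times the center of $Q$.

In each of the $d$ grids given by Lemma 2.5, a cube containing $u$ has $p_u(Q)\ge1/(4d)$. Hence
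$$C(u)\ge d\cdot\frac1{(4d)^2}=\frac1{16d}.\tag{1}$$

*Privacy.* Passing to an adjacent dataset moves $u$ by at most $\varepsilon/48$ in $\ell_\infty$. Each $e^{-6\operatorname{dist}(u,Q)}$, and so each $Z_j(u)$, then changes by a factor of at most $e^{\varepsilon/8}$ in either direction. The factor is therefore at most $e^{\varepsilon/4}$ for $p_u(Q)$, at most $e^{\varepsilon/2}$ for $p_u(Q)^2$ and $C(u)$, and at most $e^\varepsilon$ for $q_u(Q)$. The output is a fixed function of $Q$, so $M$ is $\varepsilon$-DP.

*Accuracy.* By (1) and $Z_j(u)\ge1$,
$$q_u(Q)\le16d\cdot p_u(Q)^2\le8e^{-6\operatorname{dist}(u,Q)}\,p_u(Q).$$
Take $s=\frac16\ln(8/\beta)$. Since $p_u$ sums to 1, the cubes farther than $s$ from $u$ have total $q_u$-probability at most $8e^{-6s}=\beta$. Every other cube has its center within $d+s$ of $u$, and so gives error at most $(48/\varepsilon)(d+s)=\alpha$.

*Randomness.* By (1),
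$$\sum_Q\sqrt{q_u(Q)}=\frac{\sum_Qp_u(Q)}{\sqrt{C(u)}}\le4\sqrt d.$$
Lemma 2.4 gives $R(M)\le2\log_2(4\sqrt d)+6=\log_2d+10$. $\square$

## 4 Lower bound for summation

**Theorem 4.1.** *Let $M\colon(\{0,1\}^d)^n\to\mathbb R^d$ be $(\varepsilon,\delta)$-DP in the bounded sense and $(\alpha,\beta)$-accurate, where $0\le\alpha<n/2$, $\varepsilon\le1/d$, $\beta\le1/d$, and $\delta\le1/(6d^2)$. Then*
$$R(M)\ge\log_2d-3.$$

We use Kuhn's cubical form of Sperner's lemma [Kuh60]. Its classical proof is included at the end of the section.

**Lemma 4.2.** *Let $n\ge1$, and let $c\colon\{0,\dots,n\}^d\to\{0,\dots,d\}$ be a coloring. Suppose that for each $i\in[d]$ we have $c(v)\ne i$ whenever $v_i=0$, and $c(v)\ge i$ whenever $v_i=n$. Then all $d+1$ colors appear among the vertices of some unit cube.*

*Proof of Theorem 4.1.* Put $K=2^{R(M)}$. We may assume $K<d$. On every input, some halting execution reads at most $R(M)$ bits, so some output has probability at least $1/K$.

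For $v\in\{0,\dots,n\}^d$, let $x^v$ be the dataset whose $i$-th column consists of $v_i$ ones followed by zeros. Then $\operatorname{sum}(x^v)=v$, and $x^v$ and $x^w$ differ in at most $\|v-w\|_1$ rows. Choose an output $y(v)$ that $M(x^v)$ produces with probability at least $1/K$. Since $1/K>\beta$, accuracy forces $\|y(v)-v\|_\infty<n/2$.

Color $v$ with the largest $i$ such that $y(v)_i>n/2$, or with $0$ if there is none. If $v_i=0$ then $y(v)_i<n/2$, and if $v_i=n$ then $y(v)_i>n/2$, so Lemma 4.2 applies. It gives vertices $v^0,\dots,v^d$ of a unit cube with distinct colors, and hence with distinct outputs $y(v^k)$.

Each $x^{v^k}$ differs from $x^{v^0}$ in at most $d$ rows. Changing one row turns an output probability $P$ into one that is at least $e^{-\varepsilon}P-\delta$. So for every $k$,
$$\Pr\big[M(x^{v^0})=y(v^k)\big]\ge\frac{e^{-\varepsilon d}}K-d\delta\ge\frac1{eK}-\frac1{6K}\ge\frac1{5K}.$$
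These $d+1$ events are disjoint. Hence $K\ge(d+1)/5$, and $R(M)\ge\log_2d-3$. $\square$

*Proof of Lemma 4.2.* Use the standard triangulation of $[0,n]^d$. The vertices of each simplex are obtained from a grid point by adding the $d$ unit vectors one at a time, in some order, so each simplex lies in a unit cube. We show by induction on $d$ that the number of simplices carrying all $d+1$ colors is odd. For $d=0$ there is exactly one.

For $d\ge1$, call a $(d-1)$-dimensional face a *door* if its colors are exactly $0,\dots,d-1$. A simplex carrying all colors has one door, and every other simplex has zero or two. An interior door belongs to two simplices and a boundary door to one. It therefore suffices to show that the number of boundary doors is odd.

No door lies in a facet $v_i=n$, where color $0$ is missing. None lies in a facet $v_i=0$ with $i<d$, where color $i$ is missing. On the remaining facet $v_d=0$, the triangulation is the standard one in dimension $d-1$, and the coloring satisfies the hypothesis in that dimension. By induction, this facet contains an odd number of doors. $\square$
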